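# The degree threshold for local clustering by greedy subgraph sampling

Claude

*Autonomous unpublished manuscript*

**Growing a subgraph greedily from a seed node is among the simplest ways to look for a local cluster, but the evidence that it works on sparse random networks has been experimental. We study the rule that repeatedly adds all nodes with the most neighbors in the current subgraph. The network is a stochastic blockmodel with $n$ nodes, a fixed number of equal communities, a fixed ratio greater than one between internal and external edge probabilities, and average degree $d\to\infty$ with $\log d\le(\log n)^{1/4}$. We prove that, with high probability, the best subgraph produced misclassifies a fraction $\Theta(\min\{1,\log n/(d\log d)\})$ of the nodes. The degree threshold for finding the seed's community therefore has order $\log n/\log\log n$, even when most edges of a typical node leave its community. At logarithmic degree, greedy sampling followed by plurality voting recovers all communities exactly, down to the information-theoretic threshold. The proof shows that greedy selection amplifies a vanishing advantage of the seed's community at an exponential rate.**

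Local clustering asks for the community of a given seed node, at a cost governed by the size of that community. Its theory has concentrated on diffusions such as random walks, PageRank and heat kernel PageRank$^{1-3}$, whose running times continue to improve$^{4,5}$. A second family of methods grows a set by adding the nodes most strongly attached to it. Such rules are used in community detection$^{6,7}$ and graph partitioning$^{8}$, and they include maximum cardinality search$^{9}$.

Lu, Wahlström and Nehorai$^{10}$ combine the two families. They sample a subgraph greedily and then compute heat kernel PageRank inside it, so their method depends on the sample containing the cluster. On benchmarks they observe this for mixing parameters up to about 0.55, and they attribute it to nodes having more internal than external connections. They give no proof for this step. In a sparse network, it is not clear why it should work. The rule starts as breadth-first search, and each layer loses a constant fraction of the seed community's advantage. By the time many nodes have two neighbors in the sample, the sample is almost evenly divided among the communities.

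The closest rigorous work we know is that of Condon and Karp$^{11}$, who designed a greedy partitioning algorithm that amplifies a small initial imbalance. Their guarantee requires degrees polynomial in $n$, as do the analyses of hill-climbing$^{12}$ and label propagation$^{13}$. Guarantees for seeded methods in blockmodels concern diffusions$^{14,15}$. Global algorithms achieve almost exact recovery whenever $d\to\infty$, and the threshold for exact recovery is known$^{16-18}$. These results do not determine what greedy seed expansion does.

In this paper, we determine its error up to constant factors. Having a majority of internal edges turns out to be neither necessary nor sufficient for success. The advantage of the seed's community first falls to $\exp(-\Theta(\log n/\log d))$, and then doubles, on average, once every $\Theta(n/d)$ additions. The competition between these two effects sets the threshold.

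## Preliminaries

The graph has $n=qk$ nodes, divided into communities $C_1,\dots,C_q$ of size $k$. Edges are independent, with probability $p_{\rm in}$ within a community and $p_{\rm out}$ between communities. The seed $s$ is a fixed node of $C_1$. Put

$$d=k\big(p_{\rm in}+(q-1)p_{\rm out}\big),\qquad \lambda=\frac{k(p_{\rm in}-p_{\rm out})}{d},\qquad a=kp_{\rm in}\in[\lambda d,d]. \tag{1}$$

The mixing parameter, or asymptotic fraction of external edges, is $\mu=(1-\lambda)(1-1/q)$.

Throughout, $\lambda\in(0,1)$ is fixed, $d\to\infty$, $d=n^{o(1)}$ and $2\le q\le d$. Constants may depend on $\lambda$, and on $q$ where $q$ is fixed. "With high probability" means with probability tending to one. We write $y\pm z$ for a number within $z$ of $y$.

Let $N(t)$ be a Poisson process of rate one. It *passes the test* $(t,j)$ if $N(t)<j$. Among tests with the same $j$, only the latest matters. Deleting points never turns a pass into a failure. We use three standard facts$^{19,20}$.

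**(P1)** For any tests at times at most $t$, the sequence $P(\text{all are passed},\,N(t)=j)$ is log-concave in $j$. Indeed, truncation and Poisson convolution both preserve log-concavity.

**(P2)** By the Mecke formula, the derivative of the probability of passing tests $(t_j,j)$ with respect to $t_j$ has absolute value at most
$$P\big(N(t_j)=j-1,\ \text{the other tests are passed}\big).$$
In particular, moving each test time by at most $\varepsilon$ within $[0,d]$ changes the passing probability by $O(d\varepsilon)$.

**(P3)** Poisson convolution preserves the likelihood-ratio order, and it increases any log-concave sequence in that order. For bounded signed sequences, it preserves the property that no positive entry precedes a negative entry.

## Sampling local subgraphs

**Algorithm 1: Greedy subgraph sampling**

**Input:** A graph and a seed $s$.
**Output:** Nested subgraphs $S_0\subset S_1\subset\cdots$.

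1. Set $S_0=\{s\}$.
2. At step $m$, let $\theta_m$ be the largest number of neighbors in $S_m$ of any node outside $S_m$.
3. Form $S_{m+1}$ by adding every outside node with $\theta_m$ neighbors in $S_m$.
4. Repeat until the desired size is reached.

We call $\theta_m$ the *threshold* of step $m$. For the analysis, the algorithm runs until all nodes have been added. "The first $k$ nodes" refers to the order of addition, with any order inside a step.

The sampler of Lu et al. also adds tied nodes together, but divides each count by the node's degree. Algorithm 1 is their rule with expected degrees in place of observed degrees. The two coincide on regular graphs. Our theorems concern Algorithm 1.

## Poisson approximation of the sampled subgraph

We expose edges as in the analysis of bootstrap percolation by Janson et al.$^{21}$ Give each node $v$ independent indicators $\xi_{v,i,r}$, for $i\le q$ and $r\le k$, with mean $p_{\rm in}$ if $v\in C_i$ and $p_{\rm out}$ otherwise. When the $r$th node of $C_i$ enters the sample, join it to each outside node $v$ with $\xi_{v,i,r}=1$. This generates the process with the correct law.

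For $x\in\{0,\dots,k\}^q$, define

$$N_v(x)=\sum_i\sum_{r\le x_i}\xi_{v,i,r},\qquad T^i(x)=\frac{\lambda d\,x_i}{k}+\frac{(1-\lambda)d}{n}\sum_{i'}x_{i'}. \tag{2}$$

Thus $T^i(x)$ is the mean of $N_v(x)$ for $v\in C_i$.

**Lemma 1** *With high probability, the following holds simultaneously for all $i$ and all families of pairs $(x,j)$ whose vectors are totally ordered coordinatewise. Let $K_i$ count the nodes $v\in C_i$ with $N_v(x)\ge j$ for some pair. Let $P_i$ be the probability that $N(T^i(x))\ge j$ for some pair. Then $K_i=kP_i\pm n^{o(1)}\sqrt{kP_i+1}$.*

Write $x_i(m)=|S_m\cap C_i|$. We call $T^i_m=T^i(x(m))$ the *clock* of community $i$. The *lead* over community $i\neq1$ is

$$\delta^i_m=T^1_m-T^i_m=\lambda d\,\frac{x_1(m)-x_i(m)}{k}.$$

Regard the realized clocks and thresholds as fixed numbers. For an independent Poisson process $N$, let $\sigma^i$ be the first step $m$ whose test $(T^i_m,\theta_m)$ is failed. Put
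$$Q^i_m=P(\sigma^i>m),\qquad \kappa^i_m=P(\sigma^i=m).$$
On $T,\sigma,Q,\kappa$ we omit the superscript when $i=1$.

The set $S_{m+1}$ consists of $s$ and the nodes with $N_v(x(l))\ge\theta_l$ for some $l\le m$. Since Lemma 1 is uniform, it gives

$$x_i(m+1)=k(1-Q^i_m)\pm n^{o(1)}\sqrt{k(1-Q^i_m)+1}, \tag{3}$$

$$\delta^i_{m+1}=\lambda d\,(Q^i_m-Q_m)\pm\eta,\qquad \eta=n^{-0.4}. \tag{4}$$

The errors do not accumulate from step to step.

Suppose that through step $m$ the leads are nonnegative and the thresholds positive. If $l\le m$ is the last step with threshold 1, then

$$Q^i_m-Q_m\ge e^{-T_m}\delta^i_l. \tag{5}$$

To see this, note that every path passing the tests of community 1 also passes those of community $i$. A path whose only point in $[0,T_m]$ lies in $(T^i_l,T_l]$ passes the latter and fails the former.

The next two lemmas describe the initial loss of advantage and show that individual steps are small.

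**Lemma 2** *With high probability, there is a step $m_0$ with $\theta_{m_0}=1$ and $d^{-5}\le T_{m_0}\le2d^{-4}$ such that, for all $m\le m_0$ and $i\ne1$,*

$$\theta_m\ge1,\qquad 0\le\delta^i_m\le e^{-\Omega(\log n/\log d)},\qquad \delta^i_{m_0}\ge d^{-5}e^{-O(\log n/\log d)}.$$

**Lemma 3** *On the events of Lemmas 1 and 2, every step $m\ge m_0$ has $\kappa_m\le(1+o(1))/a$. If also $\theta_m\ge1$, then $T_{m+1}-T_m\le2/\lambda$.*

These lemmas are proved in "Appendix A". Once their events hold, the proofs of Theorems 1 and 2 use no further randomness of the graph.

## Finding the cluster of the seed

**Theorem 1** *Fix $\lambda\in(0,1)$, and let $d\to\infty$, $d=n^{o(1)}$ and $2\le q\le d$. With high probability, some subgraph produced by Algorithm 1 satisfies*

$$|C_1\setminus S_m|=O(k/d),\qquad |S_m\setminus C_1|=O\!\left(\frac nd\left(\frac{\log n}{\log d}+\log^3d\right)\right). \tag{6}$$

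*The symmetric difference between $C_1$ and the first $k$ sampled nodes also satisfies the second bound.*

The proof is in "Appendix B". For fixed $q$, the error is $o(n)$ once $d\gg\log n/\log\log n$, for every fixed $\mu\in(0,1-1/q)$. The theorem also covers clusters that occupy a vanishing fraction of the network. For example, when $d=\log^3n$ and $q\le\log^2n$, the error is $o(k)$.

The mechanism is as follows. While the clock advances by $\tau$, a fraction of order $\tau/d$ of the nodes is selected. We show that, in many such intervals, the selected nodes would exceed the thresholds by little more than $\sqrt\tau$. A lead $\delta$ then changes the selected fraction by roughly $\delta\sqrt\tau/d$. By (4), this produces a new lead of roughly $\lambda\sqrt\tau\,\delta$, which exceeds $2\delta$ for a large constant $\tau$.

The next theorem shows that the resulting error cannot be improved.

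**Theorem 2** *Fix $\lambda\in(0,1)$ and $q\ge2$, and let $d\to\infty$ with $\log d\le(\log n)^{1/4}$. There is $c>0$ such that, with high probability, every $S_m$ of size at most $cn\log n/(d\log d)$ contains $|S_m|/q\pm n/d^{10}$ nodes of each community. Moreover, with high probability,*

$$\min_m|S_m\triangle C_1|=\Theta\!\left(n\min\left\{1,\frac{\log n}{d\log d}\right\}\right). \tag{7}$$

The proof is in "Appendix C". When $d$ is below a small constant times $\log n/\log\log n$, every sample is evenly divided up to $o(n)$ nodes. No stopping rule can then recover the cluster, however small the fixed mixing parameter is.

Exact recovery requires degree of order $\log n$, which lies above this threshold. Greedy sampling can therefore initialize a standard local refinement.

**Corollary 1** *Fix $q\ge2$ and $\alpha_1>\alpha_2>0$ with $\sqrt{\alpha_1}-\sqrt{\alpha_2}>\sqrt q$. Let $p_{\rm in}=\alpha_1\log n/n$ and $p_{\rm out}=\alpha_2\log n/n$. The following procedure recovers the partition exactly with high probability.*

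1. *Run Algorithm 1 $q$ times, each time from a uniformly random unlabeled seed, and give a new label to the first $k$ nodes. Resolve overlaps and label any remaining nodes arbitrarily.*
2. *For $\lceil\log_2n\rceil$ rounds, let every node take the most common label among its neighbors.*

The proof is in "Appendix D". No algorithm achieves exact recovery when $\sqrt{\alpha_1}-\sqrt{\alpha_2}<\sqrt q$ (refs. 16–18).

## Computational complexity

Algorithm 1 reads only the adjacency lists of sampled nodes. Keeping the counts in buckets, as in maximum cardinality search$^{9}$, makes the number of operations linear in the sampled volume.

A Chernoff bound and a union bound over the at most $(eq)^k$ sets of $k$ nodes show that all such sets have volume $O(kd)$ with high probability. Finding the first $k$ nodes therefore takes $O(\mathrm{vol}(C_1))$ operations. The algorithm needs no estimate of $p_{\rm in}$ or $p_{\rm out}$.

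## Conclusion and discussion

For a fixed number of equal communities and a fixed assortative mixing parameter, greedy sampling has a degree threshold of order $\log n/\log\log n$. Above it, the sampler alone identifies almost all of the cluster, before any diffusion is computed. In the range of Theorem 2, it succeeds only after a long period during which its sample is almost evenly divided among the communities.

We have not determined the constant in the threshold. We also have not treated normalization by observed degrees, heavy-tailed degree distributions, or more than $d$ communities. In particular, the theorems do not directly cover the benchmark used by Lu et al.

## Appendix

### A Proofs of Lemmas 1–3

*Proof of Lemma 1.* Put $J=\lceil10(d+\log n)\rceil$. With high probability no $N_v(x)$ exceeds $J$, and discarding pairs with $j>J$ changes $P_i$ by at most $1/n$. For each remaining $j$, only the largest vector matters. This leaves at most $(2n)^{q(J+1)}=\exp(n^{o(1)})$ families.

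For a fixed family, $K_i$ is binomial with $k$ trials. Couple each indicator of mean $p$ with a Poisson variable of mean $p$, so that they differ with probability at most $p^2$. This gives $|EK_i-kP_i|\le kdp_{\rm in}\le d^2$. Bernstein's inequality and a union bound finish the proof. □

*Proof of Lemma 2.* With high probability, no node has $N_v(x)\ge2$ while all $x_i\le n^{1/5}$, since the expected number of such nodes is at most $n^{-0.6+o(1)}$. In this range, Algorithm 1 follows breadth-first search.

Let $z_i^{(r)}$ count the nodes of $C_i$ in breadth-first layer $r$, and put $r_0=\lfloor\log n/(10\log(2d))\rfloor$. Given the past, while at most $n^{1/5}$ nodes have been reached, the $z_i^{(r+1)}$ are independent binomials with means
$$\lambda dz_i^{(r)}+(1-\lambda)d|z^{(r)}|/q-o(1).$$
If $|z^{(r)}|\le(2d)^r$, their variances sum to at most $(2d)^{r+1}$. By Chebyshev's inequality, all of them and their sum lie within $(2d)^{2(r+1)/3}$ of their means, except with probability $O((2d)^{-(r+1)/3})$. These probabilities sum to $o(1)$. Induction gives

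$$|z^{(r)}|\le(2d)^r,\qquad z_1^{(r)}-z_i^{(r)}\ge(\lambda d/2)^r\qquad(r\le r_0+1).$$

Thus $\theta_{r_0}=1$, $T_{r_0}=n^{-0.9+o(1)}$, and $\delta^i_{r_0}/T_{r_0}\ge e^{-O(\log n/\log d)}$.

Now let $l\ge r_0$ have $\theta_l=1$ and $t=T_l<d^{-5}$. Assume that all leads so far are nonnegative and that $\delta^i_l\ge n^{-0.01}t$. We claim that for each $m>l$, up to and including the next step with threshold at most 1,

$$T_m\le2dt,\qquad |S_m|\ge(1-o(1))d|S_l|,\qquad \delta^i_m=(1+o(1))\lambda d\,\delta^i_l. \tag{8}$$

We use induction on $m$. Passing test $l$ implies passing all earlier tests, and failing a later test requires two points. Hence
$$1-e^{-T^i_l}\le1-Q^i_{m-1}\le t+(2dt)^2.$$
The error in (3) is at most $n^{-0.04}kt$, which gives the first two claims. By (5) and (P2),

$$e^{-2dt}\delta^i_l\le Q^i_{m-1}-Q_{m-1}\le\delta^i_l+4dt\max_{l\le m'<m}\delta^i_{m'}.$$

The third claim follows from (3), since $d^2t=o(1)$.

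None of these steps has threshold zero. Indeed, by Lemma 1, $(1-o(1))kT_m>x_1(m)$ nodes of $C_1$ have positive count. Since the samples grow strictly and $T_m\le2dt$, another step with threshold 1 must occur.

Iterate (8) until the first step $m_0$ with threshold 1 and clock at least $d^{-5}$. This takes $\Theta(\log n/\log d)$ iterations. Each multiplies $\delta^i/T$ by at least $\lambda/4$. This maintains the assumption $\delta^i/T\ge n^{-0.01}$ and proves the lower bound.

Each iteration multiplies $\delta^i/|S|$ by at most $\lambda+o(1)$. Initially this ratio is at most $d/k$, and $d|S_{m_0}|/k\le qT_{m_0}\le1$. This proves the upper bound at $m_0$. All earlier leads are at most $2\delta^i_{m_0}$. □

*Proof of Lemma 3.* Put $h=d^{-5}$, and suppose $T^i_m\ge h$. This always holds for $i=1$. Let $l$ be the last step with $T^i_l\le T^i_m-h$, or $l=-1$ if there is none. Then
$$x_i(m)-x_i(l+1)\le h/p_{\rm in}.$$
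We have $P(\sigma^i>l,\ N(T^i_m-h)\ge\theta_m)\ge\kappa^i_m-h$. By independence of increments,

$$P\big(\sigma^i>l,\ N(T^i_m)>\theta_m\big)\ge(1-e^{-h})(\kappa^i_m-h).$$

By the greedy rule, every node whose count exceeds $\theta_m$ is already in $S_m$. Apply Lemma 1 to the pairs of steps $0,\dots,l$, with and without the additional pair $(x(m),\theta_m+1)$. It bounds the left side by $h/a+n^{-1/2+o(1)}$. Hence $\kappa^i_m\le(1+o(1))/a$.

If $T^i_m<h$ and $\theta_m\ge1$, then $\kappa^i_m\le h$ directly. For $\theta_m\geq1$ we conclude that $T_{m+1}-T_m\le d\max_i\kappa^i_m+\eta\le2/\lambda$. □

### B Proof of Theorem 1

Let $m(H)$ be the first step with $T_m>H$, and put $H_*=\lambda d/20$. Since $x_1(m)/k\le T_m/a$, equation (3) and Lemmas 2–3 give

$$Q_m\ge0.9,\qquad\theta_m\ge1,\qquad T_{m+1}-T_m\le2/\lambda\qquad(m<m(H_*)). \tag{9}$$

Let $\tau\ge\tau_0$, where $\tau_0$ is a sufficiently large constant, and put $L=\lceil\tau^{0.55}\rceil$. A *window* is an interval $I=(t,t+\tau]\subset[0,H_*]$ with $t$ a multiple of $\tau$. Let $A_t$ be the event that $N$ passes all tests of community 1 at times at most $t$. Define

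$$X=\max\{N(T_m)-\theta_m:T_m\in I\},\qquad\kappa(I)=P(A_t,\ X\ge0).$$

The window is *good* if

$$t\ge900L^2,\qquad\kappa(I)\ge\frac{\tau}{4d},\qquad P(A_t,\ X\ge2L)\le\frac{\kappa(I)}2. \tag{10}$$

**Lemma 4** *Suppose $\tau^{1.11}\le H\le H_*$ and all leads are nonnegative through step $m(H)$. Then at least $\lambda H/(20\tau)$ windows in $[0,H]$ are good.*

*Proof.* There are $W=\lfloor H/\tau\rfloor$ windows. By (3) and (9), each has $\kappa(I)\le2\tau/(\lambda d)$. Nonnegative leads imply $x_1(m)/k\ge T_m/d$, so $\sum_I\kappa(I)\ge W\tau/(2d)$. At least $\lambda W/8$ windows therefore satisfy the second condition in (10). Only $O(\tau^{0.1})=O(W\tau^{-0.01})$ violate the first.

For the third condition, put $\beta=\tau^{-1/2}$. For each threshold $j$ used in $I$, let $t_j$ be the last clock time in $I$ at which it is used. By (P1), the sequence
$$\rho_j(r)=P(A_t,\ N(t_j)=j+r)$$
is log-concave. Call $I$ *flat* if $\rho_j(L+1)>e^{-\beta}\rho_j(L)$ for some $j$.

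In every window,

$$\sum_j\rho_j(L)\le(1+\tau)\kappa(I). \tag{11}$$

Indeed, the first time $t_j$ at which $N(t_j)=j+L$ is a stopping time, and its occurrence implies $X\ge0$. Each later such equality involves a different $j$, so it requires a new point. The expected number of remaining points in the window is at most $\tau$.

If $I$ is not flat, log-concavity and (11) give

$$P(A_t,\ X\ge2L)\le\sum_j\sum_{r\ge2L}\rho_j(r)\le\frac{(1+\tau)e^{-\beta L}}{1-e^{-\beta}}\,\kappa(I)\le\frac{\kappa(I)}2.$$

It remains to count flat windows. By the exponential martingale, the function

$$Z(u)=E\big[e^{2\beta N(u)-(e^{2\beta}-1)u};\,A_u\big]$$

is nonincreasing, with $Z(0)=1$. If $j$ witnesses flatness, then $f(r)=e^{2\beta r}\rho_j(r)$ satisfies $f(r+1)\ge e^\beta f(r)$ for all $r\le L$. Thus
$$\sum_{r<0}f(r)\le e^{-\beta L}\sum_rf(r).$$
Only paths with $r<0$ pass the test at $t_j$, so $Z(t+\tau)\le e^{-\beta L}Z(t)$.

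On the other hand, (9) and the central limit theorem give

$$P(A_u,\ N(u)\ge u)\ge0.3\qquad(\tau_0\le u\le H_*). \tag{12}$$

It follows that $Z(W\tau)\ge0.3e^{-4W}$. There are therefore at most $(4W+2)/(\beta L)\le6W\tau^{-0.05}$ flat windows. For large $\tau_0$, at least $\lambda W/10\ge\lambda H/(20\tau)$ windows are good. □

**Lemma 5** *Let $(t,t+\tau]$ be good, and let $\eta\le\delta\le L$. Suppose that $\delta^i_m\ge0$ whenever $T_m\le t+\tau$, and that $\delta^i_m\ge\delta$ whenever $t-\tau<T_m\le t+\tau$. Then*

$$\delta^i_m\ge\tau^{0.4}\delta\qquad\text{for }m(t+\tau)\le m\le m(H_*).$$

*Proof.* Delete the points of $N$ in $(t-\delta,t]$. Let $Q'_m$ be the probability that the resulting process passes the tests of community 1 through step $m$. We first show that deletion improves survival during the window, and then that the improvement persists.

Write $X=N(t)-Y$, where $Y$ depends only on increments after $t$. If $Y<t$ and $N(t)\ge t$, then $X\ge0$. Hence (12) gives $P(Y<t)\le\kappa(I)/0.3$. Every atom of $N(t)$ is at most $t^{-1/2}$, so

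$$P(A_t,\ 0\le X<2L,\ Y<t)\le\frac{\kappa(I)}{0.3}\frac{2L}{\sqrt t}\le\frac{\kappa(I)}4.$$

By (10), the corresponding probability with $Y\ge t$ is at least $\kappa(I)/4$.

For $j\ge t$, both $P(N(t)=j)$ and $P(A_t\mid N(t)=j)$ are nonincreasing in $j$. Conditioning on $Y$ and putting $r=\lceil\delta/2\rceil$, we obtain

$$P(A_t,\ 0\le X<r,\ Y\ge t)\ge\frac{r\,\kappa(I)}{8L}. \tag{13}$$

Given $N(t)=j$, the points in $[0,t]$ are independent and uniform. Both $A_t$ and the number of deleted points are increasing in their positions. By Harris's inequality, conditionally on $A_t$ and $N(t)=j$, the number deleted dominates $\mathrm{Bin}(j,\delta/t)$. For $j\ge t$, the Paley–Zygmund inequality shows that this number is at least $r$ with probability at least $\delta/(4(\delta+1))$.

On the event in (13), deleting at least $r$ points makes the path pass every test in the window. Let $v$ be the last step in the window. Since $r\ge(\delta+1)/3$,

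$$Q'_v-Q_v\ge\frac{\delta\,\kappa(I)}{96L}\ge\frac{\delta\tau}{384Ld}. \tag{14}$$

Next compare the laws of the two counts, each restricted to survival. They undergo the same truncations and Poisson convolutions, except that the original process undergoes extra convolutions during $(t-\delta,t]$. By (P1) and (P3), the original law always dominates the other in likelihood-ratio order. Its conditional probability of failing each test is therefore at least as large. Thus $Q'_m/Q_m$ is nondecreasing, and

$$Q'_m-Q_m\ge0.9\,(Q'_v-Q_v)\qquad(v\le m<m(H_*)). \tag{15}$$

The process with points deleted is a Poisson process run on the clock $u-|[0,u]\cap(t-\delta,t]|$. As long as the leads after time $t-\tau$ remain at least $\delta$, this clock is at least that of community $i$ at every step. Hence $Q^i_m\ge Q'_m$. Equations (4), (14) and (15) give

$$\delta^i_{m+1}\ge\frac{0.9\lambda\tau}{384L}\,\delta-\eta\ge\tau^{0.4}\delta.$$

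This maintains the required lead, so induction from $m=v$ proves the lemma. □

*Proof of Theorem 1.* Put $\Lambda=\log n/\log d+\log^3d$. We may assume that $\Lambda/d$ is smaller than any prescribed constant, since otherwise the whole graph satisfies (6).

**The lead survives.** Put $H_0=\tau_0^{1.11}$. By Lemma 2, $\delta^i_{m_0}\ge n^{-o(1)}\gg\eta$. Induction using (4) and (5) gives

$$\delta^i_{m+1}\ge\lambda de^{-H_0}\delta^i_{m_0}-\eta\ge\delta^i_{m_0}\qquad(m_0\le m<m(H_0)).$$

Lemma 4 provides a good window of length $\tau_0$ in $[0,H_0]$. Lemma 5 then extends the bound $\delta^i_m\ge\delta^i_{m_0}$ through step $m(H_*)$, for every $i\ne1$. In particular, the nonnegativity assumption of Lemma 4 holds for all $H\le H_*$.

**The lead grows.** Take $H_1=K\Lambda$, with $K$ a large constant, and use every second good window of length $\tau_0$ in $[0,H_1]$. Each at least doubles the lower bound on the lead until it reaches 1. By Lemma 2, only $O(\log n/\log d+\log d)$ doublings are needed. Thus all leads are at least 1 from step $m(H_1)$ through step $m(H_*)$.

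Now take $\tau=H_1^{0.9}$ and $H_2=40H_1/\lambda\le H_*$. Lemma 4 gives at least $2H_1/\tau$ good windows in $[0,H_2]$. At least three of them start after $H_1+\tau$. Apply Lemma 5 to the first and third of these, with $\delta=1$ and $\delta=\tau^{0.4}$ respectively. At step $m_1=m(H_2)$, every lead is at least $H_1^{0.72}$.

**The seed's community fills.** Let $m_2\ge m_1$ be the first step with $Q_{m_2}\le d^{-2}$. It exists by (3). We prove by induction that

$$x_i(m)\le x_i(m_1)+k/d^2\qquad(i\ne1,\ m_1\le m\le m_2). \tag{16}$$

If (16) holds at step $m$, then (2) gives

$$\delta^i_m\ge H_1^{0.72}+\lambda(T_m-T_{m_1})-1=\Omega(T_m^{0.72}).$$

For $m<m_2$, the Poisson lower-tail bound and $T_m\ge\log^3d$ give
$$\theta_m\ge T_m-2\sqrt{T_m\log d}\ge T_m-2T_m^{2/3}.$$
Consequently $\theta_m\ge T^i_m+T_m^{0.7}$.

By the maximal Chernoff inequality on dyadic intervals,

$$P\big(\exists u:\ N(u)\ge u+\max(u,H_1)^{0.7}\big)\le\sum_{j\ge0}e^{-\Omega((2^jH_1)^{0.4})}\le d^{-3}.$$

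Thus $Q^i_{m_1-1}-Q^i_m\le d^{-3}$, and (3) proves (16) at step $m+1$.

Since $x_i(m_1)\le x_1(m_1)=O(k\Lambda/d)$, the set $S_{m_2}$ has $O(n\Lambda/d)$ nodes outside $C_1$. Lemma 3 gives $Q_{m_2-1}=O(1/d)$, so it misses $O(k/d)$ nodes of $C_1$. Finally, $S_{m_2}$ and the set of the first $k$ nodes are nested, and their sizes differ by at most $|S_{m_2}\triangle C_1|$. □

### C Proof of Theorem 2

*Proof.* Let $M$ be the first step at which some $|\delta^i_M|>d^{-10}$. Our main task is to show that, if $M$ exists,

$$T_M=\Omega(\log n/\log d). \tag{17}$$

Lemma 2 gives $M>m_0$. By (4) and (P2), all $|\delta^i_M|\le d^{-7}$. No threshold before $M$ is zero, since such a step ends the process with all leads zero. Also,

$$T_m=dx_1(m)/k+o(1)=d|S_m|/n+o(1)\qquad(m\le M). \tag{18}$$

**Few nodes lie just below the threshold.** We claim that

$$P(\sigma\ge m,\ N(T_m)\ge\theta_m-2)=O(1/d)\qquad(m\le M,\ T_m\ge\log d+1). \tag{19}$$

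We compare with removal at a constant rate, in the manner used for particle systems with selection$^{22}$. We then apply the single-crossing argument that goes back to Kolmogorov, Petrovsky and Piskunov$^{23}$.

Let $U(t,j)$ be the probability of passing all tests strictly before time $t$ and having $N(t)\ge j$. By (3), (18) and Lemma 3,

$$|U(t,0)-(1-t/d)|\le B/d\qquad(t\le T_M) \tag{20}$$

for a constant $B$. Let $\pi$ be the Poisson law of mean one. For integer $t$, define sequences on $\mathbb Z$ by

$$U^*_0(j)=\mathbf 1_{j\le0},\qquad U^*_{t+1}=(U^*_t*\pi-1/d)_+.$$

To compare the two systems, put $F_t=U(t,0)-U(t,\cdot)$ and $F^*_t=1-t/d-U^*_t$. A test replaces $F$ by its minimum with the new survival probability. Hence

$$\min\{F_t,U(t+1,0)\}*\pi\le F_{t+1}\le\min\{F_t*\pi,U(t+1,0)\},$$

whereas $F^*_{t+1}=\min\{F^*_t*\pi,\,1-(t+1)/d\}$. Induction using (20) gives
$$F^*_t-(B+1)/d\le F_t\le F^*_t+B/d.$$
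Thus $|U(t,j)-U^*_t(j)|=O(1/d)$ for integer $t\le T_M$.

Consider $w_t(j)=U^*_{t+1}(j+3)-U^*_t(j)$. No positive entry of $w_0$ precedes a negative entry. Each entry of $w_{t+1}$ is zero or has the sign of the corresponding entry of $w_t*\pi$. By (P3), every $w_t$ has this property. Moreover, $w_t\le0$ implies $w_{t+1}\le0$.

If $w_t$ has a positive entry, the right end of the support of $U^*$ must therefore have advanced by at least 3 in each of the first $t+1$ updates. This requires
$$1/d<P(N(t+1)\ge3(t+1))\le e^{-(t+1)}.$$
So $w_t\le0$ for $t\ge\log d$. For these $t$,

$$U^*_t(j)\ge U^*_{t+1}(j+3)\ge P(N(1)\ge8)\,U^*_t(j-5)-1/d.$$

Take $t=\lfloor T_m\rfloor$ and $j=\theta_m$. By (20) and Lemma 3,
$$U^*_t(j)\le U(T_m,j)+O(1/d)=\kappa_m+O(1/d)=O(1/d).$$
It follows that
$$U(T_m,j-2)\le U^*_{t+1}(j-2)+O(1/d)\le U^*_t(j-5)+O(1/d)=O(1/d).$$
This proves (19).

**A recursion for the lead.** Call $m_0$ a *record*, together with each step $m\in(m_0,M]$ such that $\theta_m\le\theta_{m'}$ for all $m'\in[m,M]$.

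If some record has $\theta_m>20(T_m+\log d)$, keep the first such record and discard all later ones. From that step to $M$, all thresholds are at least this large. A Poisson tail bound and induction using (3) show that each community gains at most $kd^{-13}$ nodes during these steps. In either case, some lead at the last retained record has absolute value at least $d^{-10}/2$. Fix the corresponding $i$, and write $\delta_m=\delta^i_m$.

For a record $m>m_0$, let $\mathcal R(m)$ contain the latest earlier record of each threshold at most $\theta_m$. Apart from the seed, $S_m$ is exactly the set of nodes satisfying

$$N_v(x(m))\ge\theta_m+1\quad\text{or}\quad N_v(x(l))\ge\theta_l\ \text{ for some }l\in\mathcal R(m). \tag{21}$$

Indeed, a node added at a threshold greater than $\theta_m$ satisfies the first condition. A node added at any other threshold satisfies the second. Conversely, either condition forces membership in $S_m$.

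Put

$$\nu=\lambda d/a<1,\qquad b_m=a\kappa_m,\qquad g_m=aP(\sigma\ge m,\ N(T_m)=\theta_m-1).$$

Here $\nu$ is a constant because $q$ is fixed. Apply Lemma 1 to (21), and interpolate between the clocks of communities 1 and $i$. At the clocks of community 1, the derivative bounds in (P2) are at most $b_m/a$ for the first test and $g_l/a$ for the others. Each bound is a difference of two passing probabilities, so it changes by $O(d^{-6})$ during the interpolation. Therefore

$$|\delta_m|\le\nu(b_m+o(1))|\delta_m|+\nu\sum_{l\in\mathcal R(m)}(g_l+o(1))|\delta_l|+\eta. \tag{22}$$

By Lemma 3, $b_m\le1+o(1)$, so the first term can always be absorbed on the left.

**Growth within a group.** Choose a constant $\gamma\in(0,1/2)$ with $\nu e^{4\gamma}<1-2\gamma$. Let $m_0$ form its own group. Group the other records by their threshold and by the interval $[j\gamma,(j+1)\gamma)$ containing their clock. Both quantities are nondecreasing, so $O(t+\log d)$ groups have a clock at most $t$.

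Assign $\Gamma=d^5$ to each of the $O(\log d)$ groups containing a clock below $\log d+1$. Assign a large constant $\Gamma\ge2$ to the others. By (19), every record satisfies

$$aP(\sigma\ge m,\ N(T_m)\ge\theta_m-2)\le\Gamma,\qquad T_m\ge1/\Gamma.$$

Fix a group after the first. Let $D$ be $\eta$ plus the sum, over earlier groups, of their $\Gamma$ times their largest $|\delta_l|$. We show that $|\delta_m|\le\Gamma^{O(1)}D$ throughout this group.

For consecutive records $m<m'$ in the group,

$$T_{m'}-T_m\ge b_m-\eta,\qquad g_{m'}\ge e^{-(T_{m'}-T_m)}g_m,\qquad b_{m'}\ge e^{-\gamma}g_m(T_{m'}-T_m). \tag{23}$$

The first inequality follows from (3). For the other two, extend a path counted by $g_m$ with no point or exactly one point, respectively. All intervening thresholds exceed $\theta_m$.

In (22), the terms from earlier groups and $\eta$ total at most $2D$. At every record except the last in the group, $b_m\le\gamma+\eta$. As long as the preceding values of $g$ are at most $e^{3\gamma}$, our choice of $\gamma$ makes (22) a contraction with additive term $O(D)$. The last record costs at most another constant factor. Thus $|\delta_m|=O(D)$ up to and including the first record with $g_m>e^{3\gamma}$, or throughout the group if there is none.

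Suppose such a record $m$ exists, and put $h=\gamma/\Gamma$. By the Mecke formula, the paths counted by $g_m$ that have a point in $(T_m-h,T_m]$ have probability at most
$$hP(\sigma\ge m,\ N(T_m)=\theta_m-2)\le\gamma/a.$$
Let $l$ be the last step with $T_l\le T_m-h$, or $-1$ if there is none. As in Lemma 3,

$$(1-e^{-h})(g_m-\gamma)\le aP(l<\sigma\le m)\le h+b_m+\eta.$$

Hence $b_m\ge\gamma^2/(2\Gamma)$.

By (23), every later $g$ in the group is at least $e^{2\gamma}$. From this record onward, consecutive records $u<u'$ therefore satisfy
$$b_{u'}\ge(1-o(1))e^{-\gamma}g_ub_u\ge g_u^{1/3}b_u.$$
Since $b\le2$, the product of these $g_u$ is $O(\Gamma^3)$. By (22), passing from $u$ to $u'$ multiplies $\max\{|\delta|,D\}$ by at most $O(g_u)\le g_u^{O(1)}$. This proves the bound $\Gamma^{O(1)}D$.

**Conclusion.** Each group multiplies $D$ by at most $\Gamma^{O(1)}$. Lemma 2 now gives

$$\tfrac12d^{-10}\le\exp\!\left(-\Omega\!\left(\frac{\log n}{\log d}\right)+O(\log^2d+T_M)\right).$$

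Since $\log d\le(\log n)^{1/4}$, this proves (17). By (18), $|S_M|=\Omega(n\log n/(d\log d))$, which proves the assertion about evenly divided samples.

Every sample before $M$, or every sample if $M$ does not exist, satisfies
$$|S_m\triangle C_1|\ge k-x_1(m)+x_2(m)\ge k/2.$$
Every sample from $M$ onward contains $x_2(M)=\Omega(n\log n/(d\log d))$ nodes of $C_2$. This proves the lower bound in (7). The upper bound follows from Theorem 1, since $\log^3d\le\log n/\log d$. □

### D Proof of Corollary 1

*Proof.* By Theorem 1 and Markov's inequality, with high probability all but $o(n)$ seeds yield their own community up to $O(n/\log\log n)$ errors. Each of the $q$ runs therefore finds a new community with high probability. The initial labeling has $o(n)$ errors.

The refinement argument is standard. Let $Y_{\rm in}$ count a node's neighbors in its own community, and let $Y_{\rm out}$ count those in another fixed community. With $e^t=\sqrt{\alpha_1/\alpha_2}$,

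$$Ee^{-t(Y_{\rm in}-Y_{\rm out})}\le n^{-(\sqrt{\alpha_1}-\sqrt{\alpha_2})^2/q+o(1)}.$$

Hence, for a small constant $\gamma>0$, all these differences exceed $\gamma\log n$ with high probability.

For a sufficiently small constant $\varepsilon$, the probability that some set of $w\le\varepsilon n$ nodes spans more than $\gamma w\log n/20$ edges is at most

$$\sum_{w\ge1}n^w(10e\alpha_1\varepsilon/\gamma)^{\gamma w\log n/20}=o(1).$$

Suppose the current set $R$ of mislabeled nodes is nonempty and has size $o(n)$. A node can be mislabeled in the next round only if it has at least $\gamma\log n/2$ neighbors in $R$. If there were $r=\lceil|R|/2\rceil$ such nodes, their union with $R$ would have at most $3r$ nodes and at least $r\gamma\log n/4$ edges. This contradicts the preceding bound. The number of errors therefore falls by more than half in each round, and reaches zero within $\lceil\log_2n\rceil$ rounds. □
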